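# Hanoi Omega-Games in the Polynomial Hierarchy: Rabin Conditions and Two Classifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanoi omega-games (HOGs) are played on deterministic automata whose transitions are guarded by Boolean formulas over inputs and outputs. Filiot, Joseph, Pérez and Sunny determined their complexity for the standard winning conditions, except for Rabin conditions, which they placed between $\Pi_2$ and $\Sigma_3$. We prove that Rabin HOGs are $\Sigma_3$-complete, even with one state, and that they are $\Pi_2$-complete when a game of size $N$ has $O(\log N/\log\log N)$ pairs. We then classify the acceptance formulas that are conjunctions, or disjunctions, of constraints from a fixed finite set of Boolean relations applied to $\mathsf{Inf}$ atoms. Every non-trivial class of this kind is complete for $\Pi_2$, $\Sigma_3$, $\Pi_4$ or PSPACE, according to an explicit criterion. For instance, 2-DNF acceptance is $\Pi_4$-complete. We also show that Emerson-Lei conditions of fixed alternation depth $h$ are complete for level $h+2$ of the polynomial hierarchy. Finally, for Presburger guards with a fixed number of variables (at least one input and two outputs), we show that Streett games are coNP-complete and Rabin games are $\Sigma_2$-complete.

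## 1 Introduction

Synthesis tools exchange $\omega$-automata in the Hanoi Omega-Automata (HOA) format [B+15]. A transition carries a Boolean guard, and acceptance is a Boolean formula about the colors seen infinitely often. Dividing the propositions of a deterministic automaton into inputs and outputs gives a *Hanoi omega-game* (HOG). In each round, Player In sets the inputs and Player Out answers with the outputs.

Filiot, Joseph, Pérez and Sunny [FJPS26] studied the complexity of deciding whether Player Out wins. They proved $\Pi_2$-completeness for conditions ranging from reachability to Streett, and PSPACE-completeness for Muller and Emerson-Lei conditions. For Rabin conditions they obtained $\Pi_2$-hardness and membership in $\Sigma_3$. This is the only gap in their table of results, and we know of no later work that closes it.

**What is difficult about Rabin conditions?** Classical Rabin games are NP-complete [EJ99]. In the hardness proof, the winning condition commits one player to an assignment, which the opponent tests one clause at a time. For a formula $\exists z\forall x\exists y\,\varphi$, the test depends on all of $z$, and a polynomial-size arena cannot store $z$. We let Player In announce the whole of what he believes Player Out's assignment to be. Player Out must either dispute one bit of the announcement or pass the test for it.

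**What about other acceptance formulas?** A Streett condition is a conjunction of implications between $\mathsf{Inf}$ atoms, and a Rabin condition is the negation of such a conjunction. In the spirit of Schaefer's theorem [Sch78], one can replace implication by any finite set of Boolean relations and ask for the resulting complexity. One can also leave the syntax free and bound how often the winner alternates along an increasing chain of color sets, a measure going back to Wagner [Wag79]. We answer both questions.

Several ingredients come from classical games. The encoding of linear orders by Rabin pairs is due to Casares, Pilipczuk, Pilipczuk, Souza and Thejaswini [CPPST24]. Letting the outermost recurring variable of a quantified formula decide the winner is an idea of Hunter and Dawar [HD05]. Our upper bounds use the memory bound of Dziembowski, Jurdziński and Walukiewicz [DJW97] and the recursion of McNaughton and Zielonka [McN93, Zie98].

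**Contributions.** Theorem 3 closes the Rabin gap and studies the role of the number of pairs. Theorem 8 gives the complexity for every finite set of relations, with Streett and Rabin HOGs as two special cases. Theorem 10 treats bounded alternation depth. Theorem 12 closes the gaps left in [FJPS26] for Streett and Rabin games over Presburger arithmetic. The table lists the main consequences. Here $N$ is the size of the game and $c>0$ is a constant.

| Winning condition | From [FJPS26] | This paper |
|---|---|---|
| Rabin | $\Pi_2$-hard, in $\Sigma_3$ | $\Sigma_3$-complete |
| Rabin with $k$ pairs, $k!\le N^c$ | $\Pi_2$-hard, in $\Sigma_3$ | $\Pi_2$-complete |
| 2-CNF | $\Pi_2$-hard, in PSPACE | $\Sigma_3$-complete |
| 2-DNF | $\Pi_2$-hard, in PSPACE | $\Pi_4$-complete |
| Depth at most $h$, for fixed even $h$ | $\Pi_2$-hard, in PSPACE | $\Pi_{h+2}$-complete |
| Depth at most $h$, for fixed odd $h$ | $\Pi_2$-hard, in PSPACE | $\Sigma_{h+2}$-complete |

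## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$. The size of an object $O$ is written $\|O\|$.

**Polynomial Hierarchy.** Truth of quantified Boolean formulas with $j$ alternating blocks is $\Sigma_j$-complete if the first block is existential, and $\Pi_j$-complete if it is universal. With no bound on $j$ it is PSPACE-complete. For the prefix $\exists\forall$, hardness holds with a matrix in 3-DNF [Sto76]. A *$\Pi_2$-machine* is an alternating Turing machine that starts universally and alternates at most once.

**Hanoi Omega-Games.** A HOG $\mathcal G$ has a finite set $Q$ of states, an initial state, input and output propositions, and finitely many transitions. Each transition has a source, a target, a Boolean guard, and a color from a finite set $D$. For every state and every valuation, exactly one outgoing transition is enabled. In each round, Player In chooses the inputs, then Player Out chooses the outputs, and the enabled transition is taken. A color *recurs* in a play if it is seen infinitely often.

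The winning condition is an *acceptance formula* (or Emerson-Lei condition) $\alpha$, that is, a Boolean combination of atoms $\mathsf{Inf}(C)$ with $C\subseteq D$. A set $X$ satisfies $\mathsf{Inf}(C)$ if $X\cap C\neq\emptyset$, and $\mathsf{Fin}(C)$ abbreviates $\neg\mathsf{Inf}(C)$. A non-empty set $X\subseteq D$ is *Out-winning* if it satisfies $\alpha$, and *In-winning* otherwise. The winner of a play is the winner of its set of recurring colors. Thus the *objective* of Player Out is $\alpha$, and that of Player In is $\neg\alpha$. On non-empty sets, $\mathsf{Inf}(D)$ is true and $\mathsf{Inf}(\emptyset)$ is false.

Given pairs $(E_i,F_i)_{i\in[k]}$, the Rabin and Streett conditions are, respectively,
$$\bigvee_{i\in[k]}\bigl(\mathsf{Inf}(E_i)\wedge\mathsf{Fin}(F_i)\bigr)\qquad\text{and}\qquad\bigwedge_{i\in[k]}\bigl(\mathsf{Inf}(E_i)\to\mathsf{Inf}(F_i)\bigr).$$
A Büchi condition $\mathsf{Inf}(B)$ is a special case of both.

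The complexity of a class of games is that of deciding whether Player Out has a winning strategy. We use the following results of [FJPS26]: Büchi HOGs are $\Pi_2$-hard, Streett HOGs are in $\Pi_2$, Rabin HOGs are in $\Sigma_3$, and Emerson-Lei HOGs are in PSPACE.

**Classical Games and Memory.** The *expansion* of $\mathcal G$ is the following finite turn-based game. Player In moves from a state $q$ to a pair $(q,x)$, where $x$ is an input valuation, along an uncolored edge. Player Out then picks a transition from $q$ that is enabled by $x$ and some output valuation. This move has the color and the target of that transition. The expansion has the same winner as $\mathcal G$, so HOGs are determined.

The *children* of a non-empty set $X\subseteq D$ are its maximal non-empty subsets whose winner differs from that of $X$. Put $\mu(X)=1$ if $X$ has no children. Otherwise, let $\mu(X)$ be the sum of $\mu$ over the children if $X$ is In-winning, and the maximum if $X$ is Out-winning. Write $\mu(\alpha)=\mu(D)$.

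We use two facts about finite turn-based games without uncolored cycles.

- If Player In wins a game with condition $\alpha$, then he wins it with $\mu(\alpha)$ memory states [DJW97] (see also [Cas22, Proposition 23]).
- A player who wins with a Rabin objective has a memoryless winning strategy [EJ99, Zie98].

## 3 Rabin Hanoi Omega-Games

We begin with the lower bound. A *selector* is a tuple of output propositions read as a binary code.

**Lemma 1.** *Let $\Psi=\exists z\forall x\exists y\,\varphi$, where $z$ consists of $n$ variables, and let $k\ge2$ satisfy $k!\ge 2^n$. In time polynomial in $\|\Psi\|+k$, one can construct a one-state Rabin HOG with $k$ pairs that Player Out wins iff $\Psi$ is true.*

*Proof.* Encode a strict linear order $\prec$ on $[k]$ by propositions $p=(p_{uv})_{u\ne v}$, where $p_{uv}$ means $u\prec v$. Let $f(\prec)\in\{0,1\}^n$ be the lexicographic rank of the corresponding permutation, modulo $2^n$. The map $f$ is computable in polynomial time, and it is surjective because $k!\geq 2^n$.

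Using auxiliary variables for the gates of a circuit, we obtain a polynomial-size formula $\varphi'(p,x,y')$ such that $\exists y'\,\varphi'$ holds exactly in the following two cases:

- $p$ does not encode a linear order;
- $p$ encodes an order $\prec$, and $\exists y\,\varphi(f(\prec),x,y)$ holds.

The inputs of the game are $p$ and $x$. The outputs are $y'$ and a selector $s$, which has codes for a symbol $\mathsf{ok}$ and for all pairs $(u,v)$ with $u\neq v$. The single state has the following self-loops.

| Guard | Color |
|---|---|
| $s=(u,v)\ \wedge\ p_{vu}$ | $(u,v)$ |
| $s=\mathsf{ok}\ \wedge\ \varphi'$ | $\mathsf{ok}$ |
| none of the above | $\bot$ |

With color $(u,v)$, Player Out asserts that $u$ comes before $v$, contrary to the announcement $p$. For each $u\in[k]$ we take the Rabin pair
$$E_u=\{\mathsf{ok}\}\cup\{(u,v)\mid v\ne u\},\qquad F_u=\{(v,u)\mid v\ne u\}.$$

Suppose that $\Psi$ is true. Fix $\prec$ such that $\forall x\exists y\,\varphi(f(\prec),x,y)$ holds. If $p$ encodes a linear order other than $\prec$, there are $u\prec v$ with $p_{vu}$ true, and Player Out produces $(u,v)$. In all other cases she can produce $\mathsf{ok}$, and does so. If only $\mathsf{ok}$ recurs, every pair is satisfied. Otherwise, let $u$ be the $\prec$-least first component of a recurring color. A recurring color $(v,u)$ would have $v\prec u$, contradicting this choice. Hence $(E_u,F_u)$ is satisfied.

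Suppose that $\Psi$ is false. Player In maintains an order $\prec$ in the manner of an appearance record: after color $(u,v)$, he moves $v$ to the end. In each round he announces the current order, together with an $x$ such that $\forall y\,\neg\varphi(f(\prec),x,y)$. Thus $\mathsf{ok}$ never occurs.

Let $M$ be the set of elements moved infinitely often, so that $u\in M$ iff $\mathsf{Inf}(F_u)$ holds. From some round on, only elements of $M$ are moved, and they come after all other elements. If $(u,v)$ occurs after that round, then $v\in M$ and $v\prec u$, so $u\in M$. Therefore $\mathsf{Inf}(E_u)$ implies $\mathsf{Inf}(F_u)$ for every $u$, and Player In wins. ∎

The next lemma gives an upper bound whenever Player In needs little memory. It extends the argument of [FJPS26] for Streett conditions, where he needs none.

**Lemma 2.** *Given a HOG $\mathcal G$ with acceptance formula $\alpha$ and an integer $m\ge\mu(\alpha)$, a $\Pi_2$-machine can decide whether Player Out wins in time polynomial in $m\|\mathcal G\|$.*

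*Proof.* If Player In wins, he wins the expansion with $m$ memory states. Such a strategy uses at most $m$ input valuations at each state.

A non-deterministic machine with an NP oracle can therefore decide whether he wins as follows. It guesses at most $m$ valuations per state. With the oracle, it computes all moves of Player Out after these valuations. It then guesses an $m$-state strategy for Player In in this restriction of the expansion, and forms the product of the restriction with the strategy.

The strategy is winning iff the product has no reachable, non-empty, strongly connected set of edges whose colors satisfy $\alpha$. This is one more oracle query. All objects have size polynomial in $m\|\mathcal G\|$, and the lemma follows by determinacy. ∎

**Theorem 3.** *Let $N$ denote the size of a Rabin HOG and $k$ its number of pairs.*

1. *Rabin HOGs are $\Sigma_3$-complete. Hardness holds with one state.*
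2. *A $\Pi_2$-machine solves Rabin HOGs in time polynomial in $k!\cdot N$. For each constant $c>0$, Rabin HOGs with $k!\le N^c$ are $\Pi_2$-complete.*
3. *Suppose that, for some unbounded non-decreasing function $g$, a polynomial-time $\Pi_2$-machine solves all Rabin HOGs with $k!\le N^{g(N)}$. Then, for every $\varepsilon>0$, a $\Pi_2$-machine decides formulas $\Psi=\exists z\forall x\exists y\,\varphi$ in time $2^{\varepsilon|z|}\,\mathrm{poly}(\|\Psi\|)$.*

Item 2 covers $k=O(\log N/\log\log N)$. Item 3 says that going beyond this range would let one remove a quantifier block at subexponential cost.

*Proof.* Item 1 follows from Lemma 1 and the upper bound of [FJPS26].

For Item 2, let $j(X)$ be the number of indices $i$ with $F_i\cap X\ne\emptyset$. We show $\mu(X)\le j(X)!$ by induction on $|X|$. This is immediate if $X$ has no children, and it follows from the monotonicity of $j$ if $X$ is Out-winning.

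Let $X$ be In-winning and let $Y$ be a child of $X$. Then $Y$ satisfies some pair $(E_i,F_i)$, and so does its superset $X\setminus F_i$. Hence $F_i$ meets $X$, and $Y=X\setminus F_i$ by maximality. So $X$ has at most $j(X)$ children, each with $j(Y)\le j(X)-1$, which completes the induction. Lemma 2 now applies with $m=k!$. Hardness holds already for Büchi conditions, where $k=1$.

For Item 3, let the assumed machine run in time $O(N^e)$, and put $\delta=\varepsilon/e$. Let $n=|z|\geq1$, and take the least $k\ge2$ with $k!\ge2^n$. Then $k\le n+1$ and $k!\le k2^n\le4^n$. Apply Lemma 1, and pad the game with unused propositions until $N\ge2^{\delta n}$.

After adding a constant number of dummy variables to $z$, we may assume that $n$ is large enough for $g(N)\ge2/\delta$ to hold. Then $k!\le N^{g(N)}$, so the machine solves the game within the stated time. ∎

## 4 Emerson-Lei Hanoi Omega-Games

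This section proves one lemma for lower bounds and one for upper bounds. Both classifications in Section 5 rely on them.

### 4.1 From Quantified Formulas to Arenas

Consider a formula
$$\Psi=\mathsf Q_1z_1\cdots\mathsf Q_nz_n\ \forall x\,\exists y\ \varphi(z,x,y),\qquad n\ge1,\tag{1}$$
where the $z_i$ are single variables and $x,y$ are tuples. An index $i\in[n]$ *belongs to* Player Out if $\mathsf Q_i=\exists$, and to Player In otherwise.

For $J\subseteq[n]$ we define a polynomial-size arena $\mathcal A(\Psi,J)$. Its colors are $\mathsf{ok}$ and the pairs $(i,b)\in[n]\times\{0,1\}$. Its inputs are $a=(a_1,\dots,a_n)$ and $x$. Its outputs are $y$, a bit $o$, and a selector $s$ with codes for $\mathsf{ok}$ and for the elements of $[n]$.

The states form a cycle, with one *declaration state* for each $i\in J$ and one *test state*, which is initial. Every transition leads to the next state of the cycle. Colors are produced as follows.

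- At the declaration state of $i$, the color is $(i,a_i)$ if $i$ belongs to Player In, and $(i,o)$ otherwise.
- At the test state, the color is $\mathsf{ok}$ if $s=\mathsf{ok}$ and $\varphi(a,x,y)$ holds.
- In every other case at the test state, an index $i$ is *challenged*: $i=s$ if $s\in[n]$, and $i=1$ otherwise. The color is $(i,a_i)$ if $i$ belongs to Player In, and $(i,1-a_i)$ otherwise.

An index $i$ is *present* in a set of colors if the set contains $(i,0)$ or $(i,1)$. It is *split* if the set contains both. For a play, these terms refer to the set of recurring colors.

**Lemma 4.** *Let $W$ be Player Out if $\Psi$ is true and Player In otherwise, and let $L$ be the other player. In $\mathcal A(\Psi,J)$, Player $W$ has a strategy under which every play has the following properties.*

- *(a) An index $i$ of $W$ is split only if some index $j<i$ of $L$ is split.*
- *(b) Every present index of $L$ outside $J$ is split.*
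- *(c) Some index of $W$ is present, or some index of $L$ is split, or $\mathsf{ok}$ recurs.*
- *(d) If $W$ is Player In, then $\mathsf{ok}$ never occurs.*

*Proof.* Fix Skolem functions for $W$. They give a value to each index of $W$ as a function of the values of the earlier indices of $L$. Every resulting assignment satisfies $\forall x\exists y\,\varphi$ if $W$ is Player Out, and falsifies it if $W$ is Player In.

Player $W$ maintains such an assignment $\zeta$. For an index $i$ of $L$, the value $\zeta_i$ is the second component of the latest color of the form $(i,b)$, or $0$ if there is none. The other values are given by the Skolem functions.

At the declaration state of an index $i$ of $W$, the player declares $\zeta_i$. At the test state the strategy is as follows.

- If $W$ is Player In, he plays $a=\zeta$ and an $x$ with $\forall y\,\neg\varphi(\zeta,x,y)$. This gives (d).
- If $W$ is Player Out and $a=\zeta$, she produces $\mathsf{ok}$. If $a\ne\zeta$, she challenges an index $i$ with $a_i\ne\zeta_i$.

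In both cases, a challenge of an index $i$ of $W$ produces $(i,\zeta_i)$. A challenge of an index $i$ of $L$ produces $(i,1-\zeta_i)$, and so flips $\zeta_i$.

For (a), suppose that no index $j<i$ of $L$ is split. Then all these values $\zeta_j$ are eventually constant, and so is $\zeta_i$. Every color of $i$ is of the form $(i,\zeta_i)$, so $i$ is not split.

For (b), the colors of an index of $L$ outside $J$ come only from challenges, so they alternate.

For (c), if $\mathsf{ok}$ does not recur, then some index is challenged infinitely often. It is present if it belongs to $W$, and split if it belongs to $L$. ∎

### 4.2 Guessing the Recurring Colors

In a *HOG with exits*, some transitions are marked as exits for one of the two players. A play stops at its first exit, which wins it for that player. Infinite plays are judged as before. These games are determined, since exits can be replaced by sinks with fresh colors.

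Fix a player $P$, with opponent $\overline P$. For $S\subseteq D$ and $U\subseteq Q$, define $\mathcal G[S,U]$ by applying the following rules in order.

1. The exits of $\mathcal G$ are kept.
2. Every other transition that enters $U$ becomes an exit for $P$.
3. Every remaining transition whose color is outside $S$ becomes an exit for $\overline P$.

Infinite plays of $\mathcal G[S,U]$ use only colors from $S$. The next lemma is a certificate form of the McNaughton–Zielonka recursion. A similar use of target and unsafe states appears in Rabin's algorithm; see [DV26].

**Lemma 5.** *Let $\mathcal G$ be a HOG with exits. Let $\mathcal S\subseteq 2^D$ be a non-empty family such that every $P$-winning set is contained in a member of $\mathcal S$. Then $P$ wins from a state $q$ iff there are distinct states $q_1,\dots,q_\ell$ with $q_\ell=q$, and sets $S_1,\dots,S_\ell\in\mathcal S$, such that for every $j\in[\ell]$,*
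$$P\text{ wins }\mathcal G[S_j,\{q_1,\dots,q_{j-1}\}]\text{ from }q_j.\tag{2}$$

*Proof.* Assume (2). We show by induction on $j$ that $P$ wins $\mathcal G$ from $q_j$. The player follows the strategy given by (2). If the play takes an exit added by Rule 2, it enters some $q_i$ with $i<j$, and the player switches to a winning strategy from $q_i$. This wins because the set of recurring colors does not depend on a finite prefix.

Conversely, take a maximal, possibly empty, sequence of distinct states satisfying (2), and let $U$ be its set of states. It suffices to show that $\overline P$ wins $\mathcal G$ from every state outside $U$. By maximality and determinacy, $\overline P$ has a winning strategy $\tau_{S,r}$ in $\mathcal G[S,U]$ for every $S\in\mathcal S$ and every starting state $r\notin U$.

Player $\overline P$ goes through $\mathcal S$ cyclically. With current set $S$ and current state $r\notin U$, the player follows $\tau_{S,r}$ until an exit of $\mathcal G[S,U]$ is taken. This must be an exit for $\overline P$. If it is an exit of $\mathcal G$, the play is won. Otherwise its color is outside $S$ and its target is outside $U$, and $\overline P$ continues with the next set.

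An infinite play with finitely many switches has a suffix that follows some $\tau_{S,r}$, so $\overline P$ wins it. With infinitely many switches, the set of recurring colors is contained in no member of $\mathcal S$, so it is not $P$-winning. ∎

## 5 Classifying Acceptance Formulas

### 5.1 Conditions Built from Templates

A *template* is a Boolean relation, viewed as a family $R\subseteq2^{[r]}$. It is *constant* if it is empty or equal to $2^{[r]}$. An *instance* of $R$ is a condition
$$R\bigl(\mathsf{Inf}(C_1),\dots,\mathsf{Inf}(C_r)\bigr)$$
for arbitrary sets $C_1,\dots,C_r\subseteq D$.

For a fixed finite set $\Gamma$ of templates and a player $P$, let $\mathrm{HOG}_P(\Gamma)$ be the class of HOGs in which the objective of $P$ is given as a conjunction of instances of templates from $\Gamma$. When $P$ is Player In, the acceptance formula is thus a disjunction of negated instances. Streett HOGs form the class $\mathrm{HOG}_{\mathsf{Out}}(\{\to\})$, and Rabin HOGs form $\mathrm{HOG}_{\mathsf{In}}(\{\to\})$.

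The complexity depends on three patterns that may occur in a template $R$.

- A *gap* is a triple $X\subset Y\subset Z$ with $X,Z\in R$ and $Y\notin R$.
- A *fork* is a pair $X,Y\in R$ with $X\cup Y\notin R$.
- A fork is *covered* if $X\cup Y\subseteq Z$ for some $Z\in R$.

We say that $\Gamma$ has a pattern if one of its templates does. A covered fork yields the gap $X\subset X\cup Y\subset Z$. For example, $a\to b$ has a gap and no fork, $\neg(a\wedge b)$ has a fork and no gap, and $(a\wedge b)\to c$ has a covered fork.

**Lemma 6.** *Let $\Gamma$ be a finite set of templates.*

1. *If some template is not constant, then $\mathrm{HOG}_P(\Gamma)$ is $\Pi_2$-hard for both players $P$.*
2. *If $\Gamma$ has a fork, then $\mathrm{HOG}_{\mathsf{Out}}(\Gamma)$ is $\Sigma_3$-hard.*
3. *If $\Gamma$ has a gap, then $\mathrm{HOG}_{\mathsf{In}}(\Gamma)$ is $\Sigma_3$-hard.*
4. *If $\Gamma$ has a fork and a gap, then $\mathrm{HOG}_{\mathsf{In}}(\Gamma)$ is $\Pi_4$-hard.*
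5. *If $\Gamma$ has a covered fork, then $\mathrm{HOG}_P(\Gamma)$ is PSPACE-hard for both players $P$.*

*Proof.* For Item 1, take $R\in\Gamma$ with $X\in R$ and $Y\notin R$. Use two colors. Put color $1$ in $C_j$ iff $j\in X$, and color $2$ in $C_j$ iff $j\in Y$. The resulting instance holds on $\{1\}$ and fails on $\{2\}$, so each player has a winning singleton. As in [FJPS26], a formula $\forall x\exists y\,\varphi$ is then encoded by an initial state that leads on $\varphi$ to a sink won by Player Out, and on $\neg\varphi$ to a sink won by Player In.

The other items share one reduction.

*The reduction.* Let $\Psi$ be as in (1), and let $J$ be the set of indices of $P$. Let $O_i$ be the set of colors $(j,b)$ such that $j<i$ and $j$ belongs to $\overline P$. On $\mathcal A(\Psi,J)$, let the objective of $P$ be the conjunction of the following constraints.

- (I) For each index $i$ of $\overline P$ and each bit $b$, the implication $\mathsf{Inf}(\{(i,b)\})\to\mathsf{Inf}(\{(i,1-b)\})$.
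- (II) For each index $i$ of $P$, a constraint that, whenever $i$ is present, holds iff $i$ is not split or $\mathsf{Inf}(O_i)$ holds.
- (III) If $P$ is Player In, the implication $\mathsf{Inf}(\{\mathsf{ok}\})\to\mathsf{Inf}(\emptyset)$.

Every index of $P$ is present in every play, because it has a declaration state. We claim that the strategy of Lemma 4 is winning for $W$. If $P=W$, then (I), (II) and (III) follow from (b), (a) and (d), respectively.

Let $P=L$. If $\mathsf{ok}$ recurs, then $P$ is Player In by (d), and (III) fails. Otherwise, by (c), there is a least $i$ that is either a present index of $W$ or a split index of $L$. In the first case, $i$ is not split by (a), so (I) fails. In the second case, no color of $O_i$ recurs, so (II) fails. This proves the claim, and hence Player Out wins iff $\Psi$ is true.

*Expressing the constraints.* Let $X\subset Y\subset Z$ be a gap, and let $A,B\subseteq D$. Set
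$$C_j=\begin{cases}D&j\in X,\\ A\cup B&j\in Y\setminus X,\\ B&j\in Z\setminus Y,\\ \emptyset&j\notin Z.\end{cases}$$
The set of true arguments is $Z$ if $\mathsf{Inf}(B)$ holds, $Y$ if only $\mathsf{Inf}(A)$ holds, and $X$ if neither does. So this instance is equivalent to $\mathsf{Inf}(A)\to\mathsf{Inf}(B)$, and a gap expresses (I) and (III).

Let $X,Y$ be a fork covered by $Z$. Set
$$C_j=\begin{cases}D&j\in X\cap Y,\\ \{(i,0)\}\cup O_i&j\in X\setminus Y,\\ \{(i,1)\}\cup O_i&j\in Y\setminus X,\\ O_i&j\in Z\setminus(X\cup Y),\\ \emptyset&j\notin Z.\end{cases}$$
If $\mathsf{Inf}(O_i)$ holds, the set of true arguments is $Z$. Otherwise it is $X$ or $Y$ when $i$ is present and not split, and $X\cup Y$ when $i$ is split. So this instance expresses (II). When $O_i=\emptyset$, the same substitution works for any fork, with $Z=X\cup Y$.

*Choosing the prefix.* For Items 2 and 3, let all $z_i$ be existential. Then Item 2 needs only (II), with $O_i=\emptyset$, and Item 3 needs only (I) and (III). For Item 4, let the $z_i$ form a universal block followed by an existential block, so that $O_i=\emptyset$ for every index of Player In. For Item 5, allow any prefix. Truth of (1) is then hard for the class claimed in each item. ∎

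We now prove the matching upper bounds.

**Lemma 7.** *Let $\Gamma$ be a finite set of templates.*

1. *If $\Gamma$ has no fork, then $\mathrm{HOG}_{\mathsf{Out}}(\Gamma)$ is in $\Pi_2$ and $\mathrm{HOG}_{\mathsf{In}}(\Gamma)$ is in $\Sigma_3$.*
2. *If $\Gamma$ has no gap, then $\mathrm{HOG}_{\mathsf{In}}(\Gamma)$ is in $\Pi_2$.*
3. *If $\Gamma$ has no covered fork, then $\mathrm{HOG}_{\mathsf{Out}}(\Gamma)$ is in $\Sigma_3$ and $\mathrm{HOG}_{\mathsf{In}}(\Gamma)$ is in $\Pi_4$.*

*Proof.* We rewrite each template $R$ as a conjunction of clauses over its arguments $t_1,\dots,t_r$. Since $\Gamma$ is fixed, the corresponding rewriting of an objective takes polynomial time. Let $R^{\downarrow}$, $R^{\uparrow}$ and $R^{\cup}$ be the closures of $R$ under subsets, supersets and binary unions. The family $R^\downarrow$ is defined by clauses with only negative literals, and $R^\uparrow$ by clauses with only positive literals.

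*Item 1.* Here $R$ is closed under unions, and we use the standard dual-Horn description of such relations. For each $Y\notin R$ we give a clause that holds on $R$ and fails on $Y$.

If no member of $R$ is contained in $Y$, take $\bigvee_{j\notin Y}t_j$. Otherwise, the union of the members contained in $Y$ belongs to $R$, so it misses some $i\in Y$. Take $t_i\to\bigvee_{j\notin Y}t_j$.

The instances of these two clauses are the Streett pairs $(D,\bigcup_{j\notin Y}C_j)$ and $(C_i,\bigcup_{j\notin Y}C_j)$. So the objective of $P$ is a Streett condition, and the bounds of [FJPS26] for Streett and Rabin HOGs apply.

*Item 2.* Here $R=R^\downarrow\cap R^\uparrow$. So the objective of Player In has the form
$$\beta\wedge\bigwedge_{i\in[k]}\mathsf{Inf}(B_i),$$
where $\beta$ is preserved under taking subsets and $k$ is polynomial in the size of the game. Every child of an In-winning set $X$ is one of the sets $X\setminus B_i$, and these have no In-winning subsets. Hence $\mu(\alpha)\le\max(k,1)$, and Lemma 2 applies.

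*Item 3.* Here $R=R^\downarrow\cap R^\cup$. Indeed, suppose that $X_1,\dots,X_m,Z\in R$ and $X_1\cup\dots\cup X_m\subseteq Z$. As there is no covered fork, induction on $j$ shows that $X_1\cup\dots\cup X_j\in R$ for all $j\le m$.

The family $R^\cup$ has no fork. By the proof of Item 1, the objective of $P$ therefore has the form $\beta\wedge\gamma$, where $\beta$ is preserved under taking subsets and $\gamma$ is a Streett condition.

Apply Lemma 5 with $\mathcal S=\{S\mid S\models\beta\}\cup\{\emptyset\}$. For $S\in\mathcal S$, every infinite play of $\mathcal G[S,U]$ satisfies $\beta$, so the objective of $P$ in that game can be replaced by $\gamma$. Redirect the exits for $P$ and for $\overline P$ to sinks with fresh colors $\top$ and $\bot$, respectively, and add the pair $(\{\bot\},\emptyset)$ to $\gamma$. The result is an equivalent Streett HOG if $P$ is Player Out, and an equivalent Rabin HOG if $P$ is Player In.

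The certificate of Lemma 5 has polynomial size, and membership in $\mathcal S$ can be tested in polynomial time. Deciding whether $P$ wins is thus in $\mathrm{NP}^{\Pi_2}=\Sigma_3$ in the first case, and in $\mathrm{NP}^{\Sigma_3}=\Sigma_4$ in the second. In the second case, determinacy puts the question for Player Out in $\Pi_4$. ∎

Lemmas 6 and 7, together with the PSPACE upper bound of [FJPS26], give the classification.

**Theorem 8.** *Let $\Gamma$ be a fixed finite set of templates, not all constant. Then $\mathrm{HOG}_{\mathsf{Out}}(\Gamma)$ and $\mathrm{HOG}_{\mathsf{In}}(\Gamma)$ are complete for the following classes.*

| Patterns in $\Gamma$ | $\mathrm{HOG}_{\mathsf{Out}}(\Gamma)$ | $\mathrm{HOG}_{\mathsf{In}}(\Gamma)$ |
|---|---|---|
| no gap and no fork | $\Pi_2$ | $\Pi_2$ |
| a gap but no fork | $\Pi_2$ | $\Sigma_3$ |
| a fork but no gap | $\Sigma_3$ | $\Pi_2$ |
| a gap and a fork, but no covered fork | $\Sigma_3$ | $\Pi_4$ |
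| a covered fork | PSPACE | PSPACE |

**Corollary 9.** *Consider acceptance formulas whose literals are $\mathsf{Inf}(C)$ and $\mathsf{Fin}(C)$. HOGs are $\Sigma_3$-complete for formulas in 2-CNF, $\Pi_4$-complete for formulas in 2-DNF, and PSPACE-complete for formulas in 3-CNF or in 3-DNF.*

*Proof.* The clauses with two literals include $a\to b$, which has a gap, and $\neg(a\wedge b)$, which has a fork. A covered fork needs at least three arguments, and the clause $(a\wedge b)\to c$ has one. ∎

### 5.2 Conditions of Bounded Alternation Depth

The *alternation depth* of $\alpha$ is the largest $h$ for which there is a chain
$$\emptyset\ne X_0\subset X_1\subset\dots\subset X_h\subseteq D$$
in which $X_i$ is Out-winning exactly when $i$ is even. If no set is Out-winning, the depth is $0$. A bound on the depth can be checked in coNP, so it makes no difference below whether the bound is promised or has to be verified.

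**Theorem 10.** *For every fixed $h\ge0$, Emerson-Lei HOGs of alternation depth at most $h$ are $\Pi_{h+2}$-complete if $h$ is even, and $\Sigma_{h+2}$-complete if $h$ is odd. For $h\ge1$, hardness holds with one state.*

*Proof.* *Lower bound.* Büchi conditions have depth $0$, so let $h\ge1$. Take $\Psi$ as in (1), with the $z_i$ forming $h$ alternating blocks, the last of which is existential. Truth of such formulas is complete for the stated class.

Use the one-state arena $\mathcal A(\Psi,\emptyset)$ with the following condition, which has a polynomial-size formula. If no index is present, Player Out wins. Otherwise, let $j$ be the first block with a present index. The owner of block $j$ wins iff no index of that block is split.

The strategy of Lemma 4 is winning for $W$. If no index is present, then $W$ is Player Out by (c) and (d). If block $j$ belongs to $L$, it has a split index by (b). If it belongs to $W$, it has none by (a).

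To bound the depth, assign a rank to each set of colors. The rank is $0$ if no index is present. Otherwise it is $h-j+1$ if block $j$ has a split index, and $h-j$ if not. The rank lies in $\{0,\dots,h\}$, is monotone under inclusion, and is even exactly on the Out-winning sets. It increases strictly along an alternating chain, so the depth is at most $h$.

*Upper bound.* We prove the bound for HOGs with exits, by induction on $h$.

If $h=0$, the Out-winning sets are closed under supersets. Replace the exits for Player Out and for Player In by sinks with fresh colors $\top$ and $\bot$, respectively, and use the formula
$$\alpha'=\mathsf{Inf}(\{\top\})\vee\bigl(\mathsf{Inf}(D)\wedge\alpha\bigr).$$
Its Out-winning sets are still closed under supersets. So no In-winning set has a child, $\mu(\alpha')=1$, and Lemma 2 gives membership in $\Pi_2$.

If $h\ge1$, let $P$ be Player Out when $h$ is odd, and Player In when $h$ is even. Let $\mathcal S$ consist of $\emptyset$ and the $P$-winning sets. The colors of exits are irrelevant, so we can view $\mathcal G[S,U]$ as a game with color set $S$.

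For $S\in\mathcal S$, this game has depth at most $h-1$. Otherwise there would be an alternating chain $X_0\subset\dots\subset X_h\subseteq S$. Its last set is won by $\overline P$, so appending $S$ would show that $\alpha$ has depth at least $h+1$.

By Lemma 5 and the induction hypothesis, deciding whether $P$ wins is in $\mathrm{NP}^{\Sigma_{h+1}}=\Sigma_{h+2}$. The claim follows by determinacy. ∎

**Remark 11.** The formula displayed for Muller conditions in Section 3 of [FJPS26] contains no $\mathsf{Fin}$ atoms. Read literally, it has depth $0$, and the resulting games are in $\Pi_2$. The PSPACE-completeness proved there concerns the usual Muller condition, in which the set of recurring colors must equal one of the listed sets.

## 6 Symbolic Games

In a *Presburger game*, the players choose tuples of non-negative integers, and the guards are quantifier-free formulas of Presburger arithmetic. As before, each valuation enables exactly one transition from each state.

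Filiot et al. [FJPS26] show that these games are decidable. For a fixed number of variables they prove coNP-hardness, with upper bounds $\Pi_2$ for Streett conditions and $\Sigma_2$ for Rabin conditions. To obtain exact bounds we use two results on the truth of $\exists^*\forall^*$ Presburger sentences: the problem is NEXP-complete [Haa14], and it is in NP when the number of variables is fixed [Grä88].

**Theorem 12.**

1. *Fix the numbers of input and output variables, with at least one input and two outputs. Presburger games are coNP-complete for Büchi and for Streett conditions, and $\Sigma_2$-complete for Rabin conditions.*
2. *If the number of variables is unbounded, Presburger games are coNEXP-complete for Büchi, Streett, Rabin and Emerson-Lei conditions.*

*Proof.* *Lower bounds in Item 1.* Let $\Psi=\exists z\forall x\,\varphi$ with $\varphi$ in 3-DNF. Following [SM73], assign the first primes to the variables of $\Psi$. An integer $\xi$ encodes the assignment in which a variable is true iff its prime divides $\xi$. Every assignment has a code.

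List the following triples $(c,M,r)$, where $0\le r<M$:

- those where $c=\mathsf{ok}$, $M$ is the product of the primes of a term of $\varphi$, and the term is true when $\xi\equiv r\pmod M$;
- those where $c=(i,b)$, $M$ is the prime of $z_i$, and $z_i$ has value $1-b$ when $\xi\equiv r\pmod M$.

The list has polynomial length, and its numbers are polynomially bounded. The game has one state, input $\xi$, and outputs $s$ and $\eta$. The $e$-th triple gives a loop with color $c$ and guard $s=e\wedge\xi=M\eta+r$. One more loop, with color $\bot$, covers all remaining valuations. The Rabin condition is
$$\mathsf{Inf}(\{\mathsf{ok}\})\ \vee\ \bigvee_{i,b}\bigl(\mathsf{Inf}(\{(i,b)\})\wedge\mathsf{Fin}(\{(i,1-b)\})\bigr).$$

Suppose that $\Psi$ has a witness $\zeta$. If the announced assignment differs from $\zeta$ at some $z_i$, Player Out produces $(i,\zeta_i)$. Otherwise she produces $\mathsf{ok}$. One of these colors recurs and no color $(i,1-\zeta_i)$ occurs, so she wins.

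Suppose that $\Psi$ is false. Player In gives $z_i$ the value $b$ of the latest color $(i,b)$, initially $0$, and extends this assignment by an $x$ that falsifies $\varphi$. Then $\mathsf{ok}$ never occurs and the two colors of each index alternate, so he wins.

This proves $\Sigma_2$-hardness. When $z$ is empty, the condition is Büchi and the reduction is from 3-DNF validity, which gives coNP-hardness.

*Lower bound in Item 2.* Apply the two-sink construction from the proof of Lemma 6 to a $\forall^*\exists^*$ Presburger sentence, with a Büchi condition.

*Upper bounds.* We use a transition-based form of the good sets of [FJPS26]. A set $T$ of transitions leaving $q$ is *forceable* if the sentence
$$\exists x\,\forall y\ \bigvee_{t\in T}\mathrm{guard}_t(x,y)$$
is true. Consider the finite game in which Player In picks a forceable set at the current state and Player Out picks a transition from it. It has the same winner as the Presburger game. Indeed, Player In simulates a forceable set by playing a witness $x$. Player Out treats an input $x$ as the forceable set of transitions enabled by $x$ and some output.

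For a Streett condition, Player In has a Rabin objective, so memoryless strategies suffice for him in the finite game. Guess one set $T_q$ for each state $q$, together with an NP certificate that it is forceable. Then check that no infinite path from the initial state through these transitions satisfies the Streett condition, which takes polynomial time [EL87]. Hence deciding whether Player In wins is in NP. The $\Sigma_2$ bound for Rabin conditions is that of [FJPS26].

For Item 2, let $N$ be the size of the game. Guess a non-empty family of sets at each state, with exponential-size certificates that they are forceable. Accept if Player In wins the finite game restricted to these sets. This is sound because only his moves are restricted, and complete because all forceable sets can be guessed.

The restricted game has size $2^{O(N)}$ and at most $N$ colors. The latest appearance record turns it into a parity game of size $2^{O(N\log N)}$ with $O(N)$ priorities, which can be solved in time $2^{\mathrm{poly}(N)}$. So deciding whether Player In wins is in NEXP. ∎
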